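# How Much Parameter Sharing Makes Monotonicity Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a parametric Markov chain is monotonic in a parameter $p$ is at least as hard as verifying it, and both problems are coETR-complete in general. We show that, for simple chains on the open unit cube, monotonicity is coETR-complete already when $p$ occurs at two states and every other parameter occurs at one. Verification of such chains is in coNP, so on this class monotonicity is strictly harder, unless NP = ETR. The hard instances have a known linear reachability order, and all but one of their states are locally increasing. We also classify monotonicity of simple chains, with and without cycles, under every pair of bounds on the occurrences of $p$ and of the other parameters.

## 1 Introduction

A probabilistic model checker computes how likely a Markov chain is to reach a target. When transition probabilities are unknown, or are left to a designer, they can be replaced by parameters. This gives a *parametric Markov chain* (pMC). The *verification* problem asks whether all parameter values in a region give a sufficiently high reachability probability. Unlike an interval Markov chain, a pMC may *share* a parameter between several states.

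Many analyses become simpler if the reachability probability is *monotonic* in a parameter. Spel, Junges and Katoen [17] proved two basic results on this property. First, verification reduces in polynomial time to monotonicity [17, Thm. 1]. Second, a pMC is increasing in a parameter if all its states are *locally* increasing in it [17, Thm. 2]. This condition can be read off a *reachability order* on the states. Monotonicity is now known to be coETR-complete, that is, as hard as the universal theory of the reals [3, 16]. Without shared parameters, it is known to be coNP-hard [3, 9].

The coETR lower bound is inherited from verification, and it uses an unbounded number of shared parameters. This is unavoidable for that route: with a fixed number of shared parameters, verification of simple pMCs is in coNP. One might therefore expect monotonicity to become easier, too, when little is shared. One might also hope to extend the local criterion to an efficient exact test that tolerates a few exceptional states.

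This paper shows that both expectations fail unless NP = ETR. We consider simple pMCs, whose probabilities are constants, $x$ or $1-x$, with all parameters ranging over $(0,1)$. *Monotonicity in $p$ is coETR-complete even if $p$ occurs at two states and no other parameter is shared.* This remains true if a linear reachability order is supplied and just one state violates the local criterion. The amount of sharing cannot be reduced: removing the second occurrence of $p$ puts the problem in coNP. So does forbidding cycles.

The proof rests on an identity by which two occurrences of $p$ generate an arbitrary bilinear form in the derivative. The identity comes with a side effect: the form also determines the rest of the chain. We correct for this exactly up to fourth order, and obtain a derivative whose sign is governed by any prescribed quartic form. Section 3 states the results, Sect. 4 presents the construction, and Appendix A contains the proofs.

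## 2 Preliminaries and Problem Statement

Numbers in the input are rational and written in binary. Reductions are polynomial-time many-one. ETR is the class of problems reducible to the existential theory of the reals; it contains NP. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, $\mathbf 1$ for the all-ones vector, and $\circ$ for the entrywise product.

**Definition 1 (Simple pMC).** A *simple pMC* $\mathcal M$ has a finite state set $S$, an initial state $s_I$, an absorbing target $\top$, an absorbing sink $\bot$, and a finite parameter set $V$. Every state $s$ is of one of two kinds:

- it has a rational distribution over successors, or
- it moves to a state $s^1$ with probability $x$ and to another state $s^0$ with probability $1-x$, for some $x\in V$.

In the second case, $x$ *occurs* at $s$. A parameter is *shared* if it occurs at two or more states.

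After the usual preprocessing, every state can reach $\{\top,\bot\}$, and we assume this. A pMC is *acyclic* if its only cycles are the loops at $\top$ and $\bot$. Our region is always $R=(0,1)^V$, the set of graph-preserving instantiations. The *solution function* $\Pr^s\colon R\to[0,1]$ gives the probability of reaching $\top$ from $s$.

We consider three decision problems.

- *Verification:* given a threshold $\theta$, is $\Pr^{s_I}\ge\theta$ on $R$?
- *Comparison:* given states $s,s'$, is $\Pr^s\le\Pr^{s'}$ on $R$? If so, we write $s\preceq s'$. This is the exhaustive reachability order of [17].
- *Monotonicity:* given $p\in V$, is $\Pr^{s_I}$ non-decreasing in $p$ on $R$? If so, $\mathcal M$ is *increasing in $p$*.

A state $s$ is *locally increasing* in $p$ if $p$ does not occur at $s$, or if $s^0\preceq s^1$. Let $\mathrm{vis}(s)$ be the expected number of visits to $s$. Differentiating the linear equations for reachability gives the standard formula (cf. [4])

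$$\partial_p\Pr\nolimits^{s_I}=\sum_{s:\ p\text{ occurs at }s}\mathrm{vis}(s)\,\big(\Pr\nolimits^{s^1}-\Pr\nolimits^{s^0}\big).\tag{1}$$

For simple pMCs, the local criterion of [17] follows from (1).

*Example 1.* Let $s_I$ move to $\top$ with probability $p$, and otherwise to $s$. Let $s$ move to $\bot$ with probability $p$, and otherwise to a state with constant value $c\in(0,1)$. For every $c$, the state $s$ is the only one that is not locally increasing. The solution function $p+c(1-p)^2$ is increasing exactly if $c\le 1/2$.

**Problem statement.** For $a,b\in\{1,2,\dots,\infty\}$, let $\mathrm{Mon}(a,b)$ be monotonicity for simple pMCs in which $p$ occurs at no more than $a$ states and each other parameter at no more than $b$ states. Determine the complexity of $\mathrm{Mon}(a,b)$, for general and for acyclic pMCs.

## 3 The Cost of Sharing a Parameter

**Upper bounds.** We begin with the problems that stay in coNP under bounded sharing.

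**Lemma 1.** *Monotonicity of simple pMCs is in coETR. For every fixed $c$, the following problems are in coNP for simple pMCs with at most $c$ shared parameters:*

1. *verification and comparison;*
2. *monotonicity in $p$, if $p$ is not shared or the pMC is acyclic.*

**One additional occurrence.** The smallest case that the coNP bounds leave open is $\mathrm{Mon}(2,1)$ with cycles. Our main result is that it is as hard as the unrestricted problem.

**Theorem 1.** *$\mathrm{Mon}(2,1)$ is coETR-complete. Hardness holds for a family of pMCs with all of the following properties:*

- *(a) $\preceq$ is a linear order on all states, and it is supplied with the input;*
- *(b) all states but one are locally increasing in $p$;*
- *(c) the pMC is increasing in every parameter other than $p$;*
- *(d) verification, with the threshold as part of the input, takes polynomial time on the family.*

Verification of simple pMCs is in coETR. It therefore reduces to this very restricted case of monotonicity, which strengthens [17, Thm. 1]. Together with Lemma 1, we also obtain a separation.

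**Corollary 1.** *Assume NP $\ne$ ETR. For no fixed $c$ does $\mathrm{Mon}(2,1)$ reduce to verification or comparison of simple pMCs with at most $c$ shared parameters. Moreover, no condition decidable in coNP characterises monotonicity on the family of Theorem 1.*

Thus, given the reachability order, an exact test is trivial when no state violates the local criterion, and coETR-hard when one state does.

**The full picture.** The same construction settles the remaining cases.

**Theorem 2.** *The complexity of $\mathrm{Mon}(a,b)$ is as follows.*

| Occurrence bounds | Acyclic simple pMCs | All simple pMCs |
|---|---|---|
| $a=1,\ b=1$ | coNP-complete | coNP-complete |
| $a\ge2,\ b=1$ | coNP-complete | coETR-complete |
| $a\ge1,\ b\ge2$ | coETR-complete | coETR-complete |

## 4 Constructing Hard Instances

We first work with linear systems whose coefficients may be negative (Sect. 4.1). We translate these systems into pMCs (Sect. 4.2), and then encode a hard problem in them (Sect. 4.3).

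### 4.1 Networks

**Definition 2 (Network).** A *network* is a square matrix $A$ indexed by a finite set of *nodes*. For a vector $x$ of *gains* near $0$, its *forward* and *backward signals* $v$ and $u$ are the solutions of

$$v=x\circ(\mathbf 1+Av),\qquad u=x\circ(\mathbf 1+A^{\mathsf T}u).$$

For a matrix $E$ of the same size, let $F_{A,E}(x)=u^{\mathsf T}Ev$.

With $X=\mathrm{diag}(x)$ and $G=(I-XA)^{-1}X$, we have $v=G\mathbf 1$ and $u=G^{\mathsf T}\mathbf 1$.

*Example 2.* Take two nodes $k,k'$, and let $A_{kk'}=1$ be the only non-zero entry. With $t=x_kx_{k'}$, the signals are $v=(x_k+t,\ x_{k'})$ and $u=(x_k,\ x_{k'}+t)$. Such pairs will be our source of non-linearity.

By (1), two occurrences of $p$ make the derivative a sum of two products. The next lemma writes $F_{A,E}$ in this shape, whatever the rank of $E$.

**Lemma 2.** *Let $E$ be a square matrix and let $\lambda$ be a vector with distinct non-zero entries. Put $\beta_i=E_{ii}/\lambda_i$, and define $A=A(E,\lambda)$ by*

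$$A_{ii}=0,\qquad A_{ij}=\frac{E_{ij}-\beta_i\lambda_j}{\lambda_i-\lambda_j}\quad(i\ne j).\tag{2}$$

*Then*

$$F_{A,E}=(1+\lambda^{\mathsf T}v)(1+\beta^{\mathsf T}u)-\big(1+(\lambda+\beta)^{\mathsf T}u\big).$$

### 4.2 From networks to pMCs

For a set $Z$ of nodes and $\rho>0$, define the box

$$B_\rho=\{x:\ 0<x_i<\rho\text{ for }i\in Z,\ \ |x_i|<\rho/2\text{ for }i\notin Z\}.$$

**Lemma 3.** *Given $Z$, rational $E,\lambda$ as in Lemma 2, and a rational $\rho_0>0$, one can compute in polynomial time a rational $\rho\in(0,\rho_0]$ and an instance $\mathcal M$ of $\mathrm{Mon}(2,1)$ with properties (a)–(d), such that $\mathcal M$ is increasing in $p$ iff $F_{A(E,\lambda),E}\ge0$ on $B_\rho$.*

A network is *paired* if it is a disjoint union of isolated nodes, whose rows and columns are zero, and copies of Example 2.

**Lemma 4.** *Given a paired network $A_0$, a set $Z$, and rational $E$ and $\rho>0$, one can compute in polynomial time an acyclic instance of $\mathrm{Mon}(1,2)$ that is increasing in $p$ iff $F_{A_0,E}\ge0$ on $B_\rho$. Furthermore, acyclic $\mathrm{Mon}(1,1)$ is coNP-hard.*

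### 4.3 Encoding a quartic form

A homogeneous polynomial $Q$ is *copositive* if $Q(z)\ge0$ for all $z\ge0$. The next lemma is a variant of known results on polynomial inequalities [15]. We prove it only to have the exact form we need.

**Lemma 5.** *Copositivity of rational quartic forms is coETR-hard.*

The following proposition is the main technical step.

**Proposition 1.** *Given a rational quartic form $Q$, one can compute in polynomial time rational matrices $A,E$, a node set $Z$ and a rational $\rho_0>0$ such that, for every $\rho\in(0,\rho_0]$,*

$$Q\text{ is copositive}\iff F_{A,E}\ge0\text{ on }B_\rho .$$

*One can require either that $A=A(E,\lambda)$ for a computed vector $\lambda$, or that $A$ is paired.*

The idea is to space the entries of $\lambda$ so that $A(E,\lambda)$ is close to a paired network. Closeness is not enough, since an arbitrarily small error can destroy copositivity. We therefore adjust $E$ by exact linear algebra until, in suitable local coordinates $(z,w)$,

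$$F_{A,E}=\Omega(w)+Q(z)+Q_5(z)+\text{remainder}.$$

Here $\Omega$ is a positive definite quadratic form, and $Q_5$ is a quintic form close to $\sum_i z_i^5$. For small $z\ge0$ and small $w$, these two terms dominate the remainder. Hence $Q$ decides whether the function takes negative values.

Lemma 5, Proposition 1 and Lemma 3 give the hardness in Theorem 1, and Lemma 1 gives membership. Using Lemma 4 in place of Lemma 3 shows that acyclic $\mathrm{Mon}(1,2)$ is coETR-hard. The other entries of Theorem 2 follow from Lemmas 1 and 4, because raising $a$ or $b$, or allowing cycles, only adds instances.

## 5 Related Work

*Monotonicity.* The closest work is [17], whose reduction goes from verification to comparison and then to monotonicity. By Lemma 1, this route cannot prove coETR-hardness for simple pMCs with boundedly many shared parameters, unless NP = ETR. Engelen, Pérez and Rao [3] record the general coETR-completeness (see also [16]). They also derive coNP-hardness for unshared parameters from the work of Le Roux and Pérez [9], and give a quasi-polynomial reduction from monotonicity back to comparison. Corollary 1 shows, under its assumption, that no polynomial reduction in that direction keeps the number of shared parameters bounded. Sufficient conditions for monotonicity are developed further in [10, 18].

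*Complexity of verification.* Lower bounds for verification encode a polynomial monomial by monomial, following Chonev [2] and Junges et al. [7]. Suilen and Pérez [19] prove coETR-completeness of policy evaluation for robust MDPs with general polytopic dependencies between states. Lemma 1 combines known ideas: the extremal-value argument of parameter lifting [13], and tractability for a fixed number of parameters [5]. Its verification part is essentially the NP bound of [7] for parametric MDPs with a fixed number of parameters.

*Techniques.* Networks are the linear fractional transformations of robust control. The matrix (2) is Cauchy-like, and its construction borrows from the theory of displacement structure [8]. Murty and Kabadi [11] used copositivity to prove hardness of local optimality. The repeated-squaring penalty in Lemma 5 is adapted from Schaefer and Štefankovič [15, Lem. 2.7], who credit Ouaknine and Worrell with the hardness of a single strict inequality on a bounded domain. The use of two states per polynomial in Lemma 4 resembles the translation of branching programs in [3].

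## 6 Conclusion and Future Work

For simple pMCs with cycles, one parameter shared by two states makes monotonicity coETR-complete, although verification stays in coNP. Our results concern exact monotonicity, and the reductions use probabilities with polynomially many bits. It remains to classify versions that tolerate a small negative derivative, and to find graph classes on which monotonicity with bounded sharing is decidable in polynomial time.

## A Proofs

Each occurrence of "poly" denotes a fixed polynomial in the input length.

### A.1 Proof of Lemma 1

A violation of monotonicity is witnessed by two instantiations that differ only in $p$, together with the unique solutions of their reachability equations. This is an existential sentence of polynomial size, so monotonicity is in coETR.

Let $P$ be the transition matrix restricted to $S\setminus\{\top,\bot\}$. On $R$ its spectral radius is below $1$, so $D=\det(I-P)>0$. By Cramer's rule, $\Pr^s=N_s/D$, where $N_\top=D$ and $N_\bot=0$. In each determinant, an unshared parameter appears in at most one row, and it does so affinely.

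Each problem asks whether a polynomial $g$ is non-negative on $R$:

- For verification, $g=N_{s_I}-\theta D$.
- For comparison, $g=N_{s'}-N_s$.
- If $p$ is unshared, then by (1) monotonicity is either trivial, when $p$ occurs at no reachable state, or the comparison $s^0\preceq s^1$.
- If $p$ is shared and the pMC is acyclic, then $D=1$ and $g=\partial_pN_{s_I}$.

In all cases, $g$ is affine in each unshared parameter. By this and continuity, $g$ is negative somewhere on $R$ iff it is negative at a point of $[0,1]^V$ whose unshared coordinates lie in $\{0,1\}$.

Guess these coordinates. The remaining polynomial has at most $c$ variables and degree at most $|S|$. It can be computed in polynomial time by interpolating the determinants. Existential sentences with a fixed number of variables and polynomially bounded degree are decidable in polynomial time [14]. Hence the complement of each problem is in NP. ∎

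### A.2 Proof of Lemma 2

Both $v_i(1+(A^{\mathsf T}u)_i)$ and $u_i(1+(Av)_i)$ equal $x_i(1+(Av)_i)(1+(A^{\mathsf T}u)_i)$. Thus every network satisfies

$$v-u=u\circ Av-v\circ A^{\mathsf T}u.\tag{3}$$

Taking the inner product with $\lambda$ gives

$$\lambda^{\mathsf T}(v-u)=\sum_{i,j}(\lambda_i-\lambda_j)A_{ij}u_iv_j .$$

By (2), $E_{ij}=(\lambda_i-\lambda_j)A_{ij}+\beta_i\lambda_j$ for all $i,j$, including $i=j$. Therefore $u^{\mathsf T}Ev=\lambda^{\mathsf T}(v-u)+(\beta^{\mathsf T}u)(\lambda^{\mathsf T}v)$, which is the claimed expression. ∎

### A.3 Proof of Lemma 3

**Two extra nodes.** Let $A=A(E,\lambda)$. Add nodes $+$ and $-$ with a common gain $h$, and let $N\ge3$ be the new number of nodes. With $i,j$ ranging over the old nodes, consider

$$\begin{aligned}
\hat v_i&=x_i\Big(1+\sum_jA_{ij}\hat v_j+\beta_i\hat v_++(\lambda_i+\beta_i)\hat v_-\Big),\\
\hat v_+&=h\Big(1+\sum_j\lambda_j\hat v_j+\hat v_+\Big),\qquad \hat v_-=-h .
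\end{aligned}$$

We abbreviate this system as

$$\hat v=\hat x\circ(b+\hat A\hat v),\tag{4}$$

where $\hat x=(x,h,h)$, $b_-=-1$, and all other entries of $b$ are $1$.

Let $f(x,h)=\mathbf 1^{\mathsf T}\hat v$. Solving for the old nodes and using $\mathbf 1^{\mathsf T}G=u^{\mathsf T}$ gives

$$f=\mathbf 1^{\mathsf T}v+(1+\beta^{\mathsf T}u)\,\hat v_++\big(1+(\lambda+\beta)^{\mathsf T}u\big)\,\hat v_- .$$

At $h=0$ we have $\partial_h\hat v_+=1+\lambda^{\mathsf T}v$ and $\partial_h\hat v_-=-1$. By Lemma 2, $\partial_hf(x,0)=F_{A,E}(x)$.

Moreover, $f(0,h)=h^2/(1-h)$, so $\partial_h^2f(0,0)=2$. For complex $|\hat x|\le1/(2\|\hat A\|)$, the function $f$ is holomorphic and bounded by $N$. Cauchy's estimates give $\partial_h^2f\ge1$ for real $|\hat x|\le2^{-\mathrm{poly}}$. For $\rho$ below this bound,

$$\partial_hf\ge0\text{ on }B_\rho\times(0,\rho)\iff F_{A,E}\ge0\text{ on }B_\rho.\tag{5}$$

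**The pMC.** Number all nodes $1,\dots,N$. Put $\gamma_i=2^{-i-1}$, and let $\bar\gamma$ be the mean of these numbers. The values $\gamma_1,\dots,\gamma_N,\bar\gamma$ are distinct, since $2^N-1=N2^{N-i}$ is impossible for $N\ge2$.

Let $J$ be the matrix with all entries $1/(2N)$, and set $C=\hat A(I-J)$ and $\bar\pi=\gamma+\bar\gamma\mathbf 1$. Then $\bar\pi=J\bar\pi+\gamma$.

The states are $s_I,\top,\bot$, and $q_i,q_i^0,q_i^1$ for each node $i$. For real $\xi$, let $D_i(\xi)$ assign

$$J_{ij}+\xi C_{ij}\ \text{ to }q_j,\qquad \gamma_i+\xi\,(b-C\bar\pi)_i\ \text{ to }\top,$$

and the remaining mass to $\bot$. At $\xi=0$, all these masses are positive. Choose $\rho=2^{-\mathrm{poly}}\le\rho_0$ such that:

- (5) holds and $\rho\|\hat A\|\le1/4$;
- all masses stay positive for $|\xi|\le\rho$;
- the numbers $\gamma_1,\dots,\gamma_N,\bar\gamma$ are more than $8\rho$ apart.

Let $o_i=0$ for $i\in Z\cup\{+,-\}$, and $o_i=1/2$ otherwise. Give each old node its own parameter $p_i$, and let $p_+=p_-=p$. The transitions are as follows:

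- $s_I$ moves uniformly to $q_1,\dots,q_N$;
- $q_i$ moves to $q_i^1$ with probability $p_i$, and to $q_i^0$ otherwise;
- $q_i^c$ has the constant distribution $D_i(\rho(c-o_i))$, for $c\in\{0,1\}$.

This is an instance of $\mathrm{Mon}(2,1)$.

**Correctness.** Put $\hat x_i=\rho(p_i-o_i)$. As the parameters range over $R$, the pair $(x,h)$ ranges over $B_\rho\times(0,\rho)$. Since $D_i$ is affine, the two-step distribution from $q_i$ is $D_i(\hat x_i)$. Hence $\pi=(\Pr^{q_i})_i$ satisfies

$$\pi=J\pi+\gamma+\hat x\circ\big(b+C(\pi-\bar\pi)\big).$$

So $(I-J)(\pi-\bar\pi)$ solves (4), and by uniqueness it equals $\hat v$. As $\mathbf 1^{\mathsf T}(I-J)=\frac12\mathbf 1^{\mathsf T}$, we obtain

$$\Pr\nolimits^{s_I}=2\bar\gamma+\tfrac2N\,f(x,h).$$

Together with (5), this proves the claimed equivalence.

**Properties (a)–(d).** From (4) we get $|\hat v|\le4\rho/3$, and hence $|\hat A\hat v|\le1/3$ and $|\pi-\bar\pi|\le8\rho/3$. The difference

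$$\Pr\nolimits^{q_i^1}-\Pr\nolimits^{q_i^0}=\rho\,(b+\hat A\hat v)_i$$

therefore has the sign of $b_i$ and absolute value at most $4\rho/3$. So $q_-$ is the only state that is not locally increasing in its parameter. This gives (b), and by (1) also (c).

The value of $q_i$ lies strictly between those of $q_i^0$ and $q_i^1$, and all three are within $4\rho$ of $\gamma_i+\bar\gamma$. The value of $s_I$ is within $4\rho$ of $2\bar\gamma$. These ranges are disjoint, and all the values lie in $(0,1)$. Thus $\preceq$ is an explicitly known linear order, which is (a).

Every $q_i^c$ is absorbed in one step with positive probability, so the reachability probability is continuous on $[0,1]^V$. By (c), verification may set all parameters other than $p$ to $0$. The remaining univariate problem is solved in polynomial time as in A.1. This gives (d). ∎

### A.4 Proof of Lemma 4

Put $x_i=\rho(p_i-o_i)$, where $o_i=0$ for $i\in Z$ and $o_i=1/2$ otherwise. A pair $(s,s')$ of states *represents* a polynomial $g(x)$ with scale $c>0$ if $\Pr^s-\Pr^{s'}=cg$. The pair $(\top,\bot)$ represents $1$, and two new states leading to $\bot$ represent $0$. We use two operations, both of which preserve acyclicity.

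*Linear combinations.* Let $(s_j,s_j')$ represent $g_j$ with scale $c_j$, and let the $a_j$ be non-zero rationals. By swapping states within pairs, we may assume $a_j>0$. Put $c=(\sum_ja_j/c_j)^{-1}$. Add two states that move to $s_j$ and to $s_j'$, respectively, with probability $ca_j/c_j$. They represent $\sum_ja_jg_j$ with scale $c$, and no parameter occurs at them.

*Multiplication by $x_i$.* Let $(s,s')$ represent $g$ with scale $c$. Add two states that move to $s$ with probability $p_i$ and $o_i$, respectively, and otherwise to $s'$. They represent $x_ig$ with scale $c/\rho$, and they use one occurrence of $p_i$.

Once $(s,s')$ represents $g$, add an initial state that moves to $s$ with a fresh probability $p$, and to $s'$ otherwise. The resulting pMC is increasing in $p$ iff $g\ge0$ on $B_\rho$.

For the first claim, evaluate the triangular systems

$$v=x\circ(\mathbf 1+A_0v),\qquad\tilde v=x\circ(Ev+A_0\tilde v)$$

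by substitution. Each gain is used in two multiplications, and $\mathbf 1^{\mathsf T}\tilde v=\mathbf 1^{\mathsf T}GEv=F_{A_0,E}$. The computation has constant depth, so all scales have polynomial length.

For the second claim, take a bipartite graph with $n$ vertices on each side. Deciding whether it has a biclique with more than $\theta\ge0$ edges is NP-complete [12]. Let $a_{ij}=1$ for edges and $a_{ij}=-n^2$ for non-edges. Using $\rho=1$ and all $o_i=0$, represent

$$g=\theta-\sum_ix_i\sum_ja_{ij}x_j'$$

with one multiplication per variable. Being affine in each variable, $g$ is non-negative on the open unit cube iff it is non-negative at all vertices of the cube. At a vertex that selects a non-edge, the double sum is negative. At any other vertex, it counts the edges of a biclique. So $g\ge0$ iff no biclique has more than $\theta$ edges. ∎

### A.5 Proof of Lemma 5

Write $\Delta_\nu=\{\xi\in\mathbb R^\nu:\xi\ge0,\ \sum_i\xi_i\le1\}$. We use two published results.

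- It is ETR-hard to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[1/2,2]^n$ [1].
- Let an integer polynomial have $\nu$ variables, degree $d$, and coefficients of bit size at most $B$. If it is positive on $\Delta_\nu$, then it is at least $2^{-(B+1)d^{\nu+1}}d^{-(\nu+1)d^{\nu+1}}$ there [6, Thm. 1].

Given such a system, substitute $x_i=\frac12+3n\xi_i$, and add the equations $\xi_i+\xi_{n+i}=1/(2n)$. Put $\nu=2n$. Clear denominators and sum the squares of all residuals to get an integer polynomial $g$ of degree at most four.

If the system is solvable, then $g$ has a zero in $\Delta_\nu$ with coordinate sum $1/2$. Otherwise $g\ge2^{-2^L}$ on $\Delta_\nu$, where $L=B+4\nu+5$.

Introduce variables $a_1,\dots,a_L$. Put $\delta_1=a_1-\frac14$ and $\delta_{i+1}=a_{i+1}-a_i^2/2$, and define

$$\tilde g(\xi,a)=g(\xi)+2L\sum_{i=1}^L\delta_i^2-a_L^2 .$$

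Let $\alpha$ be the point at which all $\delta_i$ vanish. Then $0<\alpha_i\le2^{-2^i}$ and $\sum_i\alpha_i<1/2$. If the system is solvable, $\tilde g$ therefore takes the value $-\alpha_L^2<0$ on $\Delta_{\nu+L}$.

For $a\in[0,1]^L$, we have $|a_{i+1}-\alpha_{i+1}|\le|\delta_{i+1}|+|a_i-\alpha_i|$. Thus $|a_L-\alpha_L|\le\sum_i|\delta_i|$, which gives $a_L^2\le2\alpha_L^2+2L\sum_i\delta_i^2$. If the system is unsolvable, then on $\Delta_{\nu+L}$,

$$\tilde g\ge2^{-2^L}-2\alpha_L^2\ge0 .$$

Finally, put $\Sigma=z_0+\dots+z_{\nu+L}$ and $Q(z)=\Sigma^4\,\tilde g(z_1/\Sigma,\dots,z_{\nu+L}/\Sigma)$. This quartic form is copositive iff $\tilde g\ge0$ on $\Delta_{\nu+L}$, that is, iff the system is unsolvable. ∎

### A.6 Proof of Proposition 1

Let $Q$ have variables $z=(z_1,\dots,z_n)$, and let $\mu(z)$ be the vector of all quadratic monomials.

We first treat $\varepsilon$ as a symbol. Let $\mathcal O$ be the ring of functions in $\mathbb Q(\varepsilon)$ that have no pole at $0$. For matrices and power series over $\mathcal O$, the symbol $\equiv$ denotes equality at $\varepsilon=0$.

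We use the following *lifting* fact. If a linear system over $\mathcal O$ has full row rank at $\varepsilon=0$, then every rational solution at $\varepsilon=0$ extends to a solution over $\mathcal O$. To see this, choose a maximal square submatrix that is invertible at $0$, keep the other unknowns constant, and apply Cramer's rule.

**Step 1: Local coordinates.** For any network, put $m=(u+v)/2$ and $d=(v-u)/2$. The map $x\mapsto m$ has the identity as its Jacobian at $0$, so $m$ is a system of local coordinates. Equation (3) becomes

$$d=\tfrac12\big[(m-d)\circ A(m+d)-(m+d)\circ A^{\mathsf T}(m-d)\big].\tag{6}$$

This determines $d$ uniquely as a power series in $m$ without constant term. Its coefficients of degree $j$ are polynomials of degree $j-1$ in the entries of $A$. The series starts with

$$d^{(2)}=\tfrac12\,m\circ(A-A^{\mathsf T})m .$$

Write $E(u,v)=u^{\mathsf T}Ev$ and $F=F_{A,E}$. Then

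$$F=E(m,m)+H,\qquad H=E(m,d)-E(d,m)-E(d,d),\tag{7}$$

and all terms of $H$ have degree at least three.

**Step 2: The matrices.** Let $K=\{k\in\mathbb N_0^n:\sum_ik_i\le4\}$ and $\sigma_k(z)=k^{\mathsf T}z$. The nodes are:

- a set $Z$, with one node for each variable $z_i$;
- a set $Y$, with one node for each entry of $\mu$;
- a pair $k,k'$ for each $k\in K$.

Let $A_0$ be the paired network with these pairs. For a vector $\xi$ indexed by nodes, let $z(\xi)$ and $y(\xi)$ be its restrictions to $Z$ and $Y$, and put

$$s_k(\xi)=\xi_k+\xi_{k'},\qquad r_k(\xi)=\xi_k-\xi_{k'},\qquad e_k(\xi)=s_k(\xi)-\sigma_k(z(\xi)).$$

An omitted argument means $\xi=m$. Thus $(z,y,e,r)$ arises from $m$ by an invertible linear map.

The matrix $E$ depends on two kinds of unknowns over $\mathcal O$: a symmetric matrix $W$, and linear forms $\ell_k=\ell_k^Z(z)+\ell_k^Y(y)$. Define

$$\begin{aligned}
E(u,v)={}&\varepsilon^{-1}e(u)^{\mathsf T}e(v)+y(u)^{\mathsf T}Wy(v)\\
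&+\sum_{k\in K}\Big[\tfrac14s_k(u)s_k(v)-u_kv_{k'}+\ell_k(u)v_k-u_k\ell_k(v)\Big].
\end{aligned}$$

Then

$$E(m,m)=\Omega(y,e,r):=y^{\mathsf T}Wy+\varepsilon^{-1}e^{\mathsf T}e+\tfrac14r^{\mathsf T}r .$$

Number the nodes of $Z\cup Y\cup K$ by $1,2,\dots$. Give the $j$-th of them the $\lambda$-value $j/\varepsilon^2$, and put $\lambda_{k'}=\lambda_k+1$. Let $A$ be either $A(E,\lambda)$ or $A_0$. Both choices have three properties.

- **(P1)** $A$ has entries in $\mathcal O$, and $A\equiv A_0$.
- **(P2)** $A-A^{\mathsf T}$ does not depend on the forms $\ell_k$.
- **(P3)** Outside the rows and columns of $Y$, neither $A$ nor $E$ depends on $W$ or on the forms $\ell_k^Y$.

Only (P1) and (P2) for $A(E,\lambda)$ need an argument. Suppose $i\ne j$ do not form a pair. The numerator in (2) lies in $\varepsilon^{-1}\mathcal O$, and the denominator is $\varepsilon^{-2}$ times a unit. So $A_{ij}\in\varepsilon\mathcal O$.

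Within a pair, put $\kappa=\varepsilon^{-1}+\frac14$. Then $E_{kk}=E_{k'k'}=E_{k'k}=\kappa$ and $E_{kk'}=\kappa-1$. Therefore

$$A_{kk'}=1+\frac{\kappa}{\lambda_k}\equiv1,\qquad A_{k'k}=\frac{\kappa}{\lambda_k+1}\equiv0 .$$

This proves (P1). By (2), $A_{ij}-A_{ji}$ depends only on $\lambda$ and the symmetric part of $E$. The forms $\ell_k$ enter only the antisymmetric part, which proves (P2).

**Step 3: The value at $\varepsilon=0$.** For the network $A_0$, Example 2 gives $d_k=t_k/2$ and $d_{k'}=-t_k/2$, where $t_k=x_kx_{k'}$. All other entries of $d$ vanish. Since $4t_k=(s_k-t_k)^2-r_k^2$,

$$t_k=s_k+2-\sqrt{4+4s_k+r_k^2}.\tag{8}$$

From now on, $t_k$ denotes this power series in $m$.

By (P1), the series $d$ for $A$ has coefficients in $\mathcal O$ and agrees at $\varepsilon=0$ with the one for $A_0$. In particular, $e(d)\equiv0$. The term of $E$ with factor $\varepsilon^{-1}$ is symmetric, so it contributes only $-\varepsilon^{-1}e(d)^{\mathsf T}e(d)$ to $H$. This contribution has coefficients in $\varepsilon\mathcal O$. Hence $H$ has coefficients in $\mathcal O$, and substitution in (7) gives

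$$H\equiv\sum_k\big(\ell_k+\tfrac12s_k-\tfrac14t_k\big)\,t_k.\tag{9}$$

On $e=r=0$, we have $s_k=\sigma_k$ and $t_k=\tau(\sigma_k)$, where

$$\tau(s)=s+2-2\sqrt{1+s}=\tfrac14s^2-\tfrac18s^3+\tfrac5{64}s^4+\cdots .$$

Let $\tau_4$ be the truncation of $\tau$ after degree four.

*Claim.* The polynomials $\tau_4(\sigma_k)$, $k\in K$, span the space of polynomials in $z$ whose terms have degree two, three or four.

Suppose that a linear functional $\Lambda$ on this space annihilates them all. Then $a\mapsto\Lambda(\tau_4(a^{\mathsf T}z))$ is a polynomial of degree at most four that vanishes on $K$. Such a polynomial is zero, because the basis $\prod_i\binom{a_i}{k_i}$, $k\in K$, has a unitriangular evaluation matrix on $K$. For each monomial $z^\alpha$ of degree two to four, the coefficient of $a^\alpha$ is a non-zero multiple of $\Lambda(z^\alpha)$. So $\Lambda=0$, which proves the claim. In particular, the squares $\sigma_k^2$ span the quadratic forms.

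By the claim, and modulo terms of degree at least six, the sums $\sum_k\ell_k\tau(\sigma_k)$ yield every monomial in $z$ of degree three to five, and every $y_j\mu_j$. Solving a rational linear system, we thus find forms $\bar\ell_k$ such that

$$\begin{aligned}
&\sum_k\big(\bar\ell_k+\tfrac12\sigma_k-\tfrac14\tau(\sigma_k)\big)\tau(\sigma_k)\\
&\qquad=Q+\mu^{\mathsf T}\mu-2y^{\mathsf T}\mu+\sum_iz_i^5+(\text{terms of degree}\ge6).
\end{aligned}\tag{10}$$

We will choose $\ell_k\equiv\bar\ell_k$. Then (10) is the value of $H|_{e=r=0}$ at $\varepsilon=0$.

**Step 4: Exact correction.** Give each $z_i$ weight one, and each coordinate of $y,e,r$ weight two. Two observations allow us to fix the unknowns one after the other.

First, the cubic part of $H$ is $E(m,d^{(2)})-E(d^{(2)},m)$. By (P2), it is affine over $\mathcal O$ in the coefficients of the $\ell_k$. By (9), at $\varepsilon=0$ and on $e=r=0$, its linear part is $\frac14\sum_k\ell_k\sigma_k^2$.

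Second, $F|_{y=0}$ does not depend on $W$ or the $\ell_k^Y$. Indeed, for $y=0$ the unique solution of (6) is that of the network without $Y$, extended by zeros. So (P3) applies.

*(i) Choice of the $\ell_k^Z$.* Require that all cubic monomials in $z$ alone have coefficient zero in $H$. This is a linear system in the $\ell_k^Z$ only. At $\varepsilon=0$ it has full row rank, since the $\sigma_k^2$ span the quadratic forms, and by (10) it is solved by the $\bar\ell_k^Z$. Lift this solution. Now $F$ has no terms of weight below four.

*(ii) Choice of $W$.* The weight-four part of $F|_{y=0}$ is now fixed. It has the form

$$\varepsilon^{-1}e^{\mathsf T}e+\tfrac14r^{\mathsf T}r-2e^{\mathsf T}\varphi(z)-2r^{\mathsf T}\psi(z)+\chi(z).$$

Here $\varphi,\psi$ are vectors of quadratic forms and $\chi$ is a quartic form, all over $\mathcal O$. The right-hand side of (9) is even in each $r_k$ by (8), so $\psi\equiv0$. By (10), $\chi\equiv Q+\mu^{\mathsf T}\mu$.

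Every quartic monomial is a product of two entries of $\mu$. We can therefore compute a symmetric matrix $\Gamma\equiv I$ over $\mathcal O$ with

$$\chi-\varepsilon\varphi^{\mathsf T}\varphi-4\psi^{\mathsf T}\psi=Q+\mu^{\mathsf T}\Gamma\mu.\tag{11}$$

Set $W=\Gamma^{-1}$. Its entries lie in $\mathcal O$ because $\det\Gamma\equiv1$.

*(iii) Choice of the $\ell_k^Y$.* Require that the terms of $H$ of the form $y_jz_iz_{i'}$ sum to exactly $-2y^{\mathsf T}\mu$. This is a linear system in the $\ell_k^Y$. As in (i), it has full row rank at $\varepsilon=0$ and is solved there by the $\bar\ell_k^Y$. Lift this solution.

By the second observation, choices (ii) and (iii) preserve condition (i) and do not change $\varphi,\psi,\chi$. Introduce the coordinates

$$w=(y-\Gamma\mu,\ \ e-\varepsilon\varphi,\ \ r-4\psi),$$

each of weight two. The change to $(z,w)$ preserves weights. Completing squares and using (11) shows that the weight-four part of $F$ is exactly $\Omega(w)+Q(z)$. Hence

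$$F=\Omega(w)+Q(z)+Q_5(z)+\mathrm{Rem}(z,w).\tag{12}$$

Here $Q_5$ collects the terms of degree five in $z$ alone, and $\mathrm{Rem}$ collects all other terms of weight at least five.

The form $Q_5$ is the weight-five part of $H$, evaluated at $(y,e,r)=(\Gamma\mu,\varepsilon\varphi,4\psi)\equiv(\mu,0,0)$. By (10), $Q_5\equiv\sum_iz_i^5$.

**Step 5: Choice of $\varepsilon$.** There are $O(n^4)$ nodes, and we used only Taylor coefficients of degree at most five. In the coordinates $m$, these are polynomials of bounded degree in the entries of $A$ and $E$. The construction consists of a constant number of rounds of such evaluations and of linear algebra over $\mathbb Q(\varepsilon)$. It thus runs in polynomial time and produces rational functions of polynomial degree and bit size.

A function of this size in $\mathcal O$ is a quotient of integer polynomials whose denominator has a non-zero constant term. For $0\le\varepsilon\le2^{-\mathrm{poly}}$, it is therefore defined and lies within $2^{\mathrm{poly}}\varepsilon$ of its value at $0$. So we can fix $\varepsilon=2^{-\mathrm{poly}}\le1/2$ such that:

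- all data are defined, and the entries of $\lambda$ are distinct and non-zero;
- $\|\Gamma-I\|\le1/2$;
- the absolute values of the coefficients of $Q_5-\sum_iz_i^5$ sum to at most $1/2$.

All data are now rational, (12) still holds, and

$$\Omega(w)\ge\tfrac14|w|^2,\qquad Q_5(z)\ge\tfrac12|z|^5\quad\text{for }z\ge0.\tag{13}$$

**Step 6: Choice of $\rho_0$.** Put $\omega=\max\{1,\|A\|,\|A^{\mathsf T}\|\}$ and $\delta=1/(8\omega)$. For complex $|m|\le\delta$, the right-hand side of (6) maps $\{|d|\le\delta\}$ into itself, with Lipschitz constant at most $4\omega\delta=1/2$. So $d$ is holomorphic in $m$ on this polydisc, and $|F|\le\sum_{i,j}|E_{ij}|$ there.

For real $|x|\le\delta/2$, the signals satisfy $|u|,|v|\le2|x|\le\delta$. They therefore correspond to this fixed point. Moreover,

$$m_i=x_i\big(1+\tfrac12(Av+A^{\mathsf T}u)_i\big),$$

so $m_i$ has the sign of $x_i$.

The coordinates $m$ and $(z,w)$ are polynomials of degree at most two in each other. These polynomials have no constant terms, and their coefficients have polynomial length. Hence $F$ is holomorphic in $(z,w)$, and bounded by $2^{\mathrm{poly}}$, on a polydisc of radius $2^{-\mathrm{poly}}$.

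By Cauchy's estimates, the Taylor coefficients of degree at most five are bounded by $2^{\mathrm{poly}}$. On a smaller polydisc of radius $2^{-\mathrm{poly}}$, the sum of all higher terms is bounded by $2^{\mathrm{poly}}\max\{|z|,|w|\}^6$. Each monomial of $\mathrm{Rem}$ of degree at most five has a factor of type $z^3w$, $zw^2$ or $w^3$. So there is a constant $C_0=2^{\mathrm{poly}}\ge1$ such that, for $|z|,|w|\le1/(16C_0^2)$,

$$|\mathrm{Rem}|\le C_0\big(|z|^6+|z|^3|w|+|z||w|^2+|w|^3\big).$$

In this range,

$$\begin{aligned}
C_0|z|^3|w|&\le\tfrac18|w|^2+2C_0^2|z|^6,\\
C_0(|z|+|w|)|w|^2&\le\tfrac18|w|^2,\\
(C_0+2C_0^2)|z|^6&\le\tfrac12|z|^5 .
\end{aligned}$$

Thus $|\mathrm{Rem}|\le\frac14|w|^2+\frac12|z|^5$. By (12) and (13), $F\ge Q(z)$ throughout this range whenever $z\ge0$.

Choose $\rho_0=2^{-\mathrm{poly}}\le\delta/2$ such that $|x|\le\rho_0$ implies $|z|,|w|\le1/(16C_0^2)$. Let $0<\rho\le\rho_0$.

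Suppose $Q$ is copositive. Every $x\in B_\rho$ has $z\ge0$, because $m_i$ and $x_i$ have the same sign. Hence $F(x)\ge Q(z)\ge0$.

Suppose $Q$ is not copositive. By continuity, $Q(z^*)<0$ for some $z^*$ with strictly positive entries. For small $\eta>0$, let $x(\eta)$ be the point with coordinates $(z,w)=(\eta z^*,0)$. It tends to $0$ as $\eta\to0$, and its entries in $Z$ are positive. So it lies in $B_\rho$ for all sufficiently small $\eta$. By (12),

$$F(x(\eta))=\eta^4Q(z^*)+O(\eta^5),$$

which is negative for all sufficiently small $\eta$. ∎
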